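\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\te}{\theta}
\newcommand{\De}{\Delta}
\newcommand{\om}{\omega}
\newcommand{\f}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\rtr}{\rangle_{\mathrm{tr}}}
\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\im}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\nuo}{\nu^{\circ}}
\newcommand{\pso}{\psi^{\circ}}
\newcommand{\Lo}{L^{\circ}}
\newcommand{\nub}{\overline{\nu}}
\newcommand{\toop}{\stackrel{\P}{\longrightarrow}}
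\newcommand{\stab}{\stackrel{\mathcal{L}-s}{\longrightarrow}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}

\begin{document}

\title{On the estimation error of quadratic variation\\ for arbitrary multivariate L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the error of the realised quadratic variation of a multivariate L\'evy process, with no assumption on its triplet. For an arbitrary sequence of linear normalisations we give necessary and sufficient conditions for tightness and for stable convergence, and we identify the limiting process. The proof rests on an explicit approximation of the characteristic function of the error, which holds with an absolute constant and is accurate to the square root of the mesh. The theorem of Heiny and Podolskij \cite{HP21} for symmetric $\be$-stable processes is a special case, and we determine its exact speed of convergence. Further applications concern regularly varying L\'evy measures, skewed Cauchy processes, components with different indices and the variance gamma process.
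\end{abstract}

\section{Introduction}\label{sec1}

Quadratic variation is the standard measure of variability of a price process, and its recovery from discrete data is a central theme of high frequency statistics; see the monograph \cite{JP12}. If a $d$-dimensional L\'evy process $L$ is observed at the times $i\De_n$, with $\De_n\to0$, the natural estimator of $[L]_t$ is the \textit{realised quadratic variation}
\[
[L]^n_t:=\sum_{i=1}^{\lf t/\De_n\rf}\left(L_{i\De_n}-L_{(i-1)\De_n}\right)\left(L_{i\De_n}-L_{(i-1)\De_n}\right)^{\top}.
\]
We are interested in the error process
\[
\Er^n_t:=[L]^n_t-[L]_{t_n},\qquad t_n:=\De_n\lf t/\De_n\rf .
\]
In the presence of a Brownian component its behaviour has been known since \cite{JP98,J08}. With the notation $x\odot y=xy^\top+yx^\top$, the result for L\'evy processes reads as follows.

\begin{theo}[{\cite[Theorem 5.4.2]{JP12}}]\label{thJP}
Let $c$ be the covariance matrix of the Gaussian part of $L$. Then
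\[
\De_n^{-1/2}\Er^n_t\stab W_t+\sum_{s\le t}\De L_s\odot Z_s ,
\]
where $W$ is a Brownian motion with $\E[W_1^{jk}W_1^{j'k'}]=c^{jj'}c^{kk'}+c^{jk'}c^{kj'}$, the $Z_s$ are i.i.d.\ $\mathcal N_d(0,c)$, and $W$, $(Z_s)$ and $L$ are independent.
\end{theo}

\noindent
For $c=0$ this limit vanishes, and the correct rate depends on the small jumps. Jacod \cite{J04} studied the same functional as the leading term in the error of the Euler scheme. He obtained rates when the tails of the L\'evy measure at zero are bounded by a power, and limits when they are equivalent to a power or when the drift dominates. Diop, Jacod and Todorov \cite{DJT13} developed the theory for univariate semimartingales with a locally stable driver. The multivariate limit was found by Heiny and Podolskij.

\begin{theo}[{\cite[Theorem 2.2 and Remark 2.3]{HP21}}]\label{thHP}
Let $L$ be symmetric $\be$-stable, $\be\in(0,2)$, with L\'evy measure $r^{-1-\be}dr\,H(d\te)$ in polar coordinates. Then
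\[
(\De_n\log(1/\De_n))^{-1/\be}\,\Er^n_t\stab U_t ,
\]
where $U$ is a symmetric $\be$-stable L\'evy process, independent of $L$, whose L\'evy measure is the image of $(2\be)^{-1}r^{-1-\be}dr\,H(d\te_1)H(d\te_2)$ under $(r,\te_1,\te_2)\mapsto r\,\te_1\odot\te_2$.
\end{theo}

\noindent
Later work on multilevel and McKean--Vlasov schemes \cite{BKN21,WY26} also assumes stable or power-like small jumps. For a general L\'evy measure even the rate is not obvious. Jacod \cite[Remark 1.3]{J04} expected that logarithmic perturbations of a power could be handled, but considered it difficult to express the rate directly through the tails.

In this paper we treat every L\'evy process and every sequence of linear normalisations, so that different entries of $\Er^n$ may have different rates. Theorem \ref{th1} shows that the normalised error is negligible, tight or stably convergent if and only if certain explicit infinitely divisible laws are negligible, tight or convergent. It also gives the limit, and it contains Theorems \ref{thJP} and \ref{thHP}. Theorem \ref{th2} is a non-asymptotic version with an error of order $\De_n^{1/2}$. In contrast, the error in Theorem \ref{thHP} turns out to be of exact order $\log\log(1/\De_n)/\log(1/\De_n)$. We stay within the class of L\'evy processes and do not consider the stochastic integral models of \cite{DJT13,HP21}.

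The proofs in \cite{J04,DJT13,HP21} cut the jumps at a level adapted to $\be$ and count the larger jumps in each interval. We use no such level. Instead we regard the error over one interval as a Poisson $U$-statistic and expand its characteristic function. The tools for this step, namely differentiation in the intensity, the Mecke formula and projection on the first chaos, are standard \cite{LP18}. A different approach to stable limits of Poisson $U$-statistics is given in \cite{DST16}.

Section \ref{sec2} contains the setting and the two main theorems. Explicit rates and limits are derived in Section \ref{sec3}, and the main theorems are proved in Section \ref{sec4}.

\section{The model, notation and main results}\label{sec2}

\subsection{Notation}

We write $\|x\|$ and $\lan x,y\ran$ for the Euclidean norm and scalar product, $\S_d$ for the unit sphere of $\R^d$, and $x^{\otimes2}=xx^\top$. The space $\M$ of symmetric $d\times d$ matrices carries the scalar product $\lan u,u'\rtr=\tr(uu')$. Thus
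\[
\lan u,x\odot y\rtr=2\lan ux,y\ran,\qquad \sqrt2\,\|x\|\|y\|\le\|x\odot y\|_{\mathrm{tr}}\le2\|x\|\|y\| .
\]
The jump of $L$ at time $s$ is $\De L_s$, and $\ell_n:=\log(1/\De_n)$.

The \textit{exponent} of an infinitely divisible vector $X$ is the continuous function $\phi$ with $\phi(0)=0$ and $\E[e^{\im\lan z,X\ran}]=e^{\phi(z)}$. The exponent of a L\'evy process is that of its value at time one. Infinitely divisible laws converge if and only if their exponents converge pointwise to a function that is continuous at zero, and the exponents then converge locally uniformly \cite[Sections 7 and 8]{S99}.

Stable convergence $Y_n\stab Y$ on $(\Omega,\f,\P)$ means that $Y$ lives on an extension of this space and that $\E[\zeta g(Y_n)]\to\E[\zeta g(Y)]$ for all bounded continuous $g$ and bounded $\f$-measurable $\zeta$. For processes we use the Skorokhod $J_1$-topology.

\subsection{The setting}

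Let $L$ be an $\R^d$-valued L\'evy process on $(\Omega,\f,\P)$ with exponent $\psi$, Gaussian covariance $c$ and L\'evy measure $\nu$. Let $\V$ be the linear span of $\supp\nu$. We fix $R>0$ so large that the support of
\[
\nuo(dx):=\1_{\{\|x\|\le R\}}\nu(dx)
\]
still spans $\V$. For stable processes we take $R=1$. Removing the jumps of norm larger than $R$ gives a L\'evy process $\Lo$ with mean $b:=\E[\Lo_1]$ and exponent
\[
\pso(v)=\im\lan v,b\ran-\tfrac12\lan v,cv\ran+\int\big(e^{\im\lan v,y\ran}-1-\im\lan v,y\ran\big)\nuo(dy).
\]
Our central object is the $\M$-valued L\'evy process $\Lambda$ with exponent
\begin{align}\label{Theta}
\Theta(u):={}&\im\lan u,b\odot b\rtr-2\tr(cucu)-4\int\lan ux,cux\ran\,\nuo(dx)\nonumber\\
&+\iint\big(e^{\im\lan u,x\odot y\rtr}-1-\im\lan u,x\odot y\rtr\big)\nuo(dx)\nuo(dy).
\end{align}
This is a L\'evy--Khintchine formula. Its L\'evy measure is the image of $\nuo\otimes\nuo$ under $\odot$, which has a finite second moment.

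\subsection{Limit theorem for general L\'evy processes}

Let $A_n:\M\to\R^m$ be arbitrary linear maps and put $U^n_t:=A_n\Er^n_t$. The behaviour of $U^n$ is governed by the sequences
\begin{align}
&A_n\Lambda_{\De_n/2},\label{seqA}\\
&A_n(x\odot L_{\De_n}),\qquad x\in\supp\nu,\label{seqB}\\
&\De_nA_n(x\odot b),\qquad\ x\in\operatorname{range}(c).\label{seqC}
\end{align}

\begin{theo}\label{th1}
\begin{itemize}
\item[\rm(i)] The sequence $U^n_1$ is tight (resp.\ tends to zero in probability) if and only if all sequences \eqref{seqA}--\eqref{seqC} have this property.

\item[\rm(ii)] The sequence $U^n_1$ converges stably if and only if all sequences \eqref{seqA}--\eqref{seqC} converge in law. In that case let $\Phi$ and $\chi(\cdot,x)$ be the exponents of the limits of \eqref{seqA} and \eqref{seqB}. Write the limit of \eqref{seqC} as $Bx$, where $B\in\R^{m\times d}$ vanishes on $\ker c$. Then the functional convergence $U^n\stab U$ holds, where $(L,U)$ is a L\'evy process with exponent
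\begin{align}\label{Psi}
\Psi(v,z)={}&\psi(v)+\Phi(z)-\lan v,cB^\top z\ran-\tfrac12\lan B^\top z,cB^\top z\ran\nonumber\\
&+\int\Big\{e^{\im\lan v,x\ran}\big(e^{\chi(z,x)}-1\big)-\chi(z,x)\1_{\{\|x\|\le R\}}\Big\}\nu(dx),
\end{align}
and $U$ is conditionally independent of $\f$ given $L$.

\item[\rm(iii)] The limit $U$ is independent of $\f$ if and only if all sequences \eqref{seqB} and \eqref{seqC} tend to zero. Its exponent is then $\Phi$.

\item[\rm(iv)] Let $a_n\in\R^m$ satisfy $\|a_n\|=o(\De_n^{-1/3})$. Suppose that \eqref{seqB} and \eqref{seqC} converge in law, and that $A_n\Lambda_{\De_n/2}-a_n$ converges to a law with exponent $\Phi$. Then $U^n_t-ta_n\stab U_t$ as processes, with $U$ as in {\rm(ii)}.
\end{itemize}
\end{theo}

\noindent
Each condition concerns infinitely divisible laws with known triplets, so it can be translated into conditions on $(b,c,\nu)$ by \cite[Theorem 8.7]{S99}. For $c=0$ the sequences \eqref{seqC} play no role.

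\begin{rem}
(a) Formula \eqref{Psi} describes how $U$ depends on $L$. When $L$ jumps by $x$, the process $U$ makes a jump with exponent $\chi(\cdot,x)$. In addition, $U$ contains $B$ times the Brownian part of $L$.

(b) For $A_n=\De_n^{-1/2}\mathrm{id}$ we find $\chi(u,x)=-2\lan ux,cux\ran$, $B=0$ and $\Phi(u)=-\tr(cucu)+\int\chi(u,x)\nuo(dx)$. This gives Theorem \ref{thJP}. Theorem \ref{thHP} is recovered in Remark \ref{remRV}.

(c) If $A_n=\de_n\mathrm{id}$ with $\de_n\to\infty$ and the eigenvalues of $[L]_t$ are almost surely simple, the $\de$-method transfers (ii) to eigenvalues and eigenvectors as in \cite[Corollary 2.4]{HP21}, with centring at those of $[L]_{t_n}$. \qed
\end{rem}

\noindent
In the symmetric case the rate is determined by $\Lambda$ alone. Without a Gaussian part it depends only on the radial tail of $\nu$.

\begin{cor}\label{cor1}
Let $L$ be symmetric. Then $U^n_1$ is tight (resp.\ tends to zero in probability) if and only if $A_n\Lambda_{\De_n/2}$ has this property. If moreover $c=0$, put
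\[
h_n(\de):=\De_n\iint 1\wedge(\de\|x\|\|y\|)^2\,\nuo(dx)\nuo(dy).
\]
Then $\de_n\Er^n_1\toop0$ if and only if $h_n(\de_n)\to0$, and $\de_n\Er^n_1$ is tight if and only if $\lim_{\la\downarrow0}\limsup_nh_n(\la\de_n)=0$.
\end{cor}

\begin{proof}
Here $b=0$, so \eqref{seqC} vanishes. Moreover $\pso$ is real, so $\int|\pso(2ux)|\nuo(dx)\le|\Theta(u)|$. By Lemma \ref{lemsup} with $\alpha=1$, the sequences \eqref{seqB} tend to zero whenever \eqref{seqA} does. This proves the first claim for convergence to zero.

Symmetric infinitely divisible laws without Gaussian part tend to the point mass at zero exactly when the integral of $1\wedge\|\cdot\|^2$ against their L\'evy measures tends to zero. This gives the criterion $h_n(\de_n)\to0$. The claims on tightness follow from the elementary equivalence
\begin{equation}\label{tight}
(X_n)\text{ is tight}\iff\la_nX_n\toop0\text{ for every real sequence }\la_n\to0 .
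\end{equation}
\end{proof}

\subsection{A quantitative version of Theorem \ref{th1}}

For a mesh $\tau>0$ and $u\in\M$ we set
\[
D(x)=D_{\tau,u}(x):=\tau\pso(2ux),\qquad w=w_{\tau,u}:=2\tau ub,
\]
and for $v\in\R^d$ we define
\begin{align}\label{Psitau}
\Psi_\tau(v,u):={}&\psi(v)+\frac\tau2\Theta(u)-\lan v,cw\ran-\tfrac12\lan w,cw\ran\nonumber\\
&+\int\Big\{e^{\im\lan v,x\ran}\big(e^{D(x)}-1\big)-D(x)\1_{\{\|x\|\le R\}}\Big\}\nu(dx).
\end{align}
The size of the frequency $(v,u)$ is measured by
\begin{gather*}
J_\tau(u):=\lan w,cw\ran+\int|D|^2d\nuo,\qquad \rho_\tau(u):=\tau|\Theta(u)|+J_\tau(u),\\
K=K_\tau(v,u):=|\pso(v)|+\rho_\tau(u)+\nu(\|x\|>R).
\end{gather*}

\begin{theo}\label{th2}
There is an absolute constant $C$ such that the following holds for all $d$, $L$, $v$ and $u$.
\begin{itemize}
\item[\rm(i)] For every $\tau>0$,
\[
\Big|\E\big[\exp\big(\im\lan v,L_\tau\ran+\im\lan u,L_\tau^{\otimes2}-[L]_\tau\rtr\big)\big]-1-\tau\Psi_\tau(v,u)\Big|\le C(\tau K)^{3/2}.
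\]
\item[\rm(ii)] If $K=K_{\De_n}(v,u)$ satisfies $t\De_n^{1/2}K^{3/2}\le1$, then
\[
\Big|\E\big[\exp\big(\im\lan v,L_{t_n}\ran+\im\lan u,\Er^n_t\rtr\big)\big]-\exp\big(t_n\Psi_{\De_n}(v,u)\big)\Big|\le Ct\De_n^{1/2}K^{3/2}.
\]
\end{itemize}
\end{theo}

\noindent
Let $A_n^*$ be the adjoint of $A_n$. The proof of Theorem \ref{th1} shows that $K_{\De_n}(v,A_n^*z)$ is bounded whenever $U^n_1$ converges stably, so the error in (ii) is then $O(\De_n^{1/2})$. This order cannot be improved. For a standard Brownian motion and $u=\De_n^{-1/2}$ we have $K_{\De_n}(0,u)=2$ and $\Psi_{\De_n}(0,u)=-1$, while the chi-square law gives
\[
\E[e^{\im u\Er^n_1}]=\exp\big(-1-\tfrac43\im\De_n^{1/2}+O(\De_n)\big).
\]

\section{Explicit rates and limits}\label{sec3}

Throughout this section $c=0$.

\subsection{Regularly varying L\'evy measures}

Assume that $\nub(r):=\nuo(\|x\|>r)$ is regularly varying at zero with index $-\be$, $\be\in(0,2)$, and that
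\begin{equation}\label{RV}
\frac{\nu(r\,\cdot)}{\nub(r)}\longrightarrow G\quad\text{vaguely on }\R^d\setminus\{0\}\text{ as }r\downarrow0 .
\end{equation}
Here $G(dx)=r^{-1-\be}dr\,H(d\te)$ with $H(\S_d)=\be$. If $\be<1$ we assume that $L$ is the sum of its jumps, and if $\be=1$ that $L$ is symmetric. Nothing more is required for $\be>1$. In these three cases let $f(a)$ be $e^{\im a}-1$, $\cos a-1$ and $e^{\im a}-1-\im a$, respectively. Then
\[
\psi_0(v):=\int f(\lan v,y\ran)G(dy),\qquad \Phi_0(u):=\frac1\be\int\psi_0(2u\te)H(d\te)
\]
are exponents of strictly $\be$-stable laws on $\R^d$ and $\M$. Finally, set
\[
T(\de):=(\nuo\otimes\nuo)\big(\|x\|\|y\|>1/\de\big),\qquad M:=\int\|x\|^\be\nuo(dx)\in(0,\infty].
\]

\begin{theo}\label{th3}
The function $T$ is regularly varying at infinity with index $\be$. Choose $\de_n$ such that $\De_nT(\de_n)/2\to\ka\in(0,\infty)$, and put $q_n:=\De_n\nub(1/\de_n)$. Then $\limsup_nq_n\le\ka/M$ and $\de_n\Er^n_1$ is tight. It converges stably if and only if $q_n$ has a limit $q$, which is automatic when $M=\infty$. In that case
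\begin{equation}\label{RVlimit}
\de_n\Er^n_t\stab q^{1/\be}\sum_{s\le t}\De L_s\odot Z_s+(\ka-qM)^{1/\be}S_t
\end{equation}
as processes. The $Z_s$ are i.i.d.\ with exponent $\psi_0$, the L\'evy process $S$ has exponent $\Phi_0$, and $(Z_s)$, $S$ and $\f$ are independent. For $q=0$ the limit is read as $\ka^{1/\be}S_t$.
\end{theo}

\noindent
The distinction between $M=\infty$ and $M<\infty$ has a known analogue for sample correlations of heavy-tailed sequences \cite{DR85,DR86}. The splitting at $\de^{-1/2}$ used below is a familiar device in the study of product tails; see \cite{C86}.

\begin{proof}
In the three cases let $(\be_-,\be_+)$ be $(0,1)$, $(0,2)$ and $(1,2)$. Then $\be_-<\be<\be_+$ and $|f(a)|\le2(|a|^{\be_-}\wedge|a|^{\be_+})$. Karamata's theorem \cite[Sections 1.5 and 1.6]{BGT87} gives, as $r\downarrow0$,
\begin{equation}\label{Kar}
\int_{\|x\|\le r}\|x\|^{\be_+}\nuo(dx)=O\big(r^{\be_+}\nub(r)\big),\qquad
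\int_{\|x\|>r}\|x\|^{\be_-}\nuo(dx)=O\big(r^{\be_-}\nub(r)\big).
\end{equation}
Put $\widetilde\psi(v):=\int f(\lan v,y\ran)\nuo(dy)$ and $\widetilde\Theta(u):=\int\widetilde\psi(2ux)\nuo(dx)$. These functions equal $\pso$ and $\Theta$ for $\be\le1$, and differ from them by linear terms for $\be>1$. By \eqref{RV} and \eqref{Kar},
\begin{equation}\label{psiRV}
\widetilde\psi(\la v)/\nub(1/\la)\to\psi_0(v)\quad\text{locally uniformly as }\la\to\infty .
\end{equation}

Let $\ep:=\de^{-1/2}$ and consider the finite measure
\[
\pi_\de(dx):=\1_{\{\|x\|>\ep\}}\,\nub\big(1/(\de\|x\|)\big)\,\nuo(dx),
\]
with total mass $|\pi_\de|$. For continuous $g$ on $\S_d$, \eqref{RV} and the uniform convergence theorem for regularly varying functions yield
\begin{equation}\label{shell}
\int_{r<\|x\|\le2r}g\Big(\frac{x}{\|x\|}\Big)\pi_\de(dx)=\nub(r)\,\nub\Big(\frac1{\de r}\Big)\Big(\log2\int g\,dH+o(1)\Big)
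\end{equation}
as $\de\to\infty$ and $r\to0$ with $r\ge\ep$. For each fixed $j\ge0$, the shell with $r=2^j\ep$ therefore has mass $(\be\log2+o(1))\nub(\ep)^2$. Summing over arbitrarily many $j$ shows that
\begin{equation}\label{middle}
\nub(\ep)^2=o(|\pi_\de|).
\end{equation}
By inclusion and exclusion, $T(\de)=2|\pi_\de|-\nub(\ep)^2\sim2|\pi_\de|$. For fixed $\la>1$ we have $|\pi_{\la\de}|=(\la^\be+o(1))|\pi_\de|+O(\nub(\ep)^2)$, so $T$ is regularly varying with index $\be$.

By \eqref{Kar}, the regions $\{\|x\|,\|y\|\le\ep\}$ and $\{\|x\|,\|y\|>\ep\}$ contribute $O(\nub(\ep)^2)$ to the double integral $\widetilde\Theta(\de u)$. Hence \eqref{psiRV} and \eqref{middle} give
\begin{align}\label{ThetaRV}
\tfrac12\widetilde\Theta(\de u)&=\int_{\|x\|>\ep}\widetilde\psi(2\de ux)\nuo(dx)+O(\nub(\ep)^2)\nonumber\\
&=\int\psi_0\Big(\frac{2ux}{\|x\|}\Big)\pi_\de(dx)+o(|\pi_\de|).
\end{align}

For fixed $r>0$ the measures $\pi_\de/\nub(1/\de)$ converge on $\{\|x\|>r\}$ to $\|x\|^\be\nuo(dx)$ in total variation. Since $\De_n|\pi_{\de_n}|\to\ka$, it follows that $\limsup_nq_n\le\ka/M$. For $\be>1$ this implies $\De_n\de_n\to0$, so the linear terms mentioned above are negligible.

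Suppose that $q_n\to q$. As $n\to\infty$ and then $r\to0$, the mass of $\De_n\pi_{\de_n}$ on $\{\|x\|\le r\}$ tends to $\ka-qM$. Cut $\{\ep<\|x\|\le r\}$ into dyadic shells and apply \eqref{shell}; the last, incomplete shell is negligible by \eqref{middle}. This shows that the mass in question has the limiting angular distribution $H/\be$. From \eqref{ThetaRV} and \eqref{psiRV} we conclude that
\begin{align*}
\tfrac12\De_n\Theta(\de_nu)&\to q\int\psi_0(2ux)\nuo(dx)+(\ka-qM)\Phi_0(u),\\
\De_n\pso(2\de_nux)&\to q\psi_0(2ux).
\end{align*}
Thus Theorem \ref{th1}(ii) applies, and \eqref{Psi} becomes
\[
\psi(v)+\int e^{\im\lan v,x\ran}\big(e^{q\psi_0(2ux)}-1\big)\nu(dx)+(\ka-qM)\Phi_0(u).
\]
Conditioning on $L$ shows that this is the joint exponent of $L$ and the process in \eqref{RVlimit}. The series there converges for $q>0$, because then $M<\infty$ and $\sum_{s\le t}\|\De L_s\|^\be<\infty$.

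Tightness follows by passing to subsequences. Different values of $q$ give different limits of \eqref{seqB}, so convergence of $q_n$ is necessary for stable convergence.
\end{proof}

\begin{rem}\label{remRV}
(a) In Theorem \ref{thHP} let $h$ be the total mass of the directional measure. Then $M=\infty$ and $T(\de)\sim h^2\de^\be\log(\de)/\be$, so $\de_n=(\De_n\ell_n)^{-1/\be}$ gives $\ka=h^2/(2\be^2)$. The normalisation in \eqref{RV} multiplies the directional measure by $\be/h$. The constant in the L\'evy measure of $\ka^{1/\be}S$ is therefore $\ka\be^{-1}(\be/h)^2=1/(2\be)$, which proves Theorem \ref{thHP}.

(b) Let $\nub(r)\sim r^{-\be}(\log(1/r))^{\gamma}$. For $\gamma\ge-1$ we have $M=\infty$, and \eqref{shell} gives $T(\de)\sim2\be\int_\ep^{R}\nub(r)\nub(1/(\de r))\,dr/r$. For $\gamma<-1$, dominated convergence gives $T(\de)\sim2M\nub(1/\de)$. Up to constants the rates are
\[
\de_n^{-\be}=
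\begin{cases}
\De_n\ell_n^{2\gamma+1},&\gamma>-1,\\
\De_n\ell_n^{-1}\log\ell_n,&\gamma=-1,\\
\De_n\ell_n^{\gamma},&\gamma<-1.
\end{cases}
\]
For $\gamma\ge-1$ the limit is independent of $L$. For $\gamma<-1$ we have $\ka=qM$, so $S$ disappears and the limit jumps only when $L$ does. \qed
\end{rem}

\subsection{The speed of convergence in the stable case}

Let $\nu(dx)=r^{-1-\be}dr\,H(d\te)$ for a finite measure $H$. The multiplicative convolution of $r^{-1-\be}\1_{(0,1]}(r)dr$ with itself has density $r^{-1-\be}\log(1/r)$ on $(0,1]$. With $a=\lan u,\te_1\odot\te_2\rtr$ we thus obtain
\begin{align}\label{Thetast}
\Theta(\de u)={}&\im\de\lan u,b\odot b\rtr\nonumber\\
&+\de^\be\iint\int_0^\de\big(e^{\im ra}-1-\im ra\big)\frac{\log(\de/r)}{r^{1+\be}}\,dr\,H(d\te_1)H(d\te_2).
\end{align}

\begin{prop}\label{propBE}
In the setting of Theorem \ref{thHP} let $\de_n=(\De_n\ell_n)^{-1/\be}$. Let $u\in\M$ be such that $\lan u,U_1\rtr$ is non-degenerate, with distribution function $F$. Then, uniformly in $y\in\R$,
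\[
\P\big(\de_n\lan u,\Er^n_1\rtr\le y\big)=F(y)-\frac{\log\ell_n}{\be\ell_n}\,yF'(y)+O(1/\ell_n).
\]
\end{prop}

\begin{proof}
Put $\sigma:=-\int\psi(2u\te)H(d\te)>0$, so that $\lan u,U_1\rtr$ has exponent $-\sigma|\la|^\be/(2\be)$. Let $\varphi$ be the characteristic function of $Q:=\lan u,L_1^{\otimes2}-[L]_1\rtr$. By self-similarity, $\lan u,L_\tau^{\otimes2}-[L]_\tau\rtr$ has the law of $\tau^{2/\be}Q$.

For small $s>0$ we apply Theorem \ref{th2}(i) with $\tau=s^\be$ at the frequency $(0,u/s)$. Here $|D(x)|\le|\psi(2ux)|=O(\|x\|^\be)$. By \eqref{Thetast} and the symmetry of $H$, we have $\tau\Theta(u/s)=-\sigma\log(1/s)+O(1)$. Hence $K=O(\log(1/s))$ and
\[
\varphi(s)=\exp\Big(-\frac\sigma2|s|^\be\log(1/|s|)+O(|s|^\be)\Big),\qquad s\to0 .
\]
Put $\ka_n:=1+\ell_n^{-1}\log\ell_n$. Uniformly in $0<|\la|\le\ell_n$, the characteristic function of $\de_n\lan u,\Er^n_1\rtr$ is
\[
\varphi\big(\la(\De_n/\ell_n)^{1/\be}\big)^{\lf1/\De_n\rf}
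=\exp\Big(-\frac{\sigma\ka_n}{2\be}|\la|^\be+O\Big(\frac{|\la|^\be(1+|\log|\la||)}{\ell_n}\Big)\Big).
\]
On this range it differs from the characteristic function of $\ka_n^{1/\be}\lan u,U_1\rtr$ by
\[
O\Big(\ell_n^{-1}|\la|^\be(1+|\log|\la||)\,e^{-\sigma|\la|^\be/(4\be)}\Big).
\]
Esseen's smoothing inequality \cite[Section XVI.3]{F71}, with cut-off $\ell_n$, shows that the probability in question equals $F(\ka_n^{-1/\be}y)+O(1/\ell_n)$. Since $yF'(y)$ and $y^2F''(y)$ are bounded for a stable law, Taylor's formula finishes the proof.
\end{proof}

\subsection{Further examples}

\begin{ex}[Skewed Cauchy processes]
Let $\nu(dx)=r^{-2}dr\,H(d\te)$ with arbitrary $H$ and $b$. Put $\bar\te:=\int\te H(d\te)$ and $\de_n:=(\De_n\ell_n)^{-1}$. Then
\[
\de_n\Big(\Er^n_t+\frac t2\De_n(\log\de_n)^2\,\bar\te^{\otimes2}\Big)\stab S_t-\bar\te\odot(L_t-bt),
\]
where $S$ is a L\'evy process independent of $\f$. With $a$ as in \eqref{Thetast}, its exponent is
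\[
\Phi(u)=\frac12\iint\int_0^\infty\big(e^{\im ra}-1-\im ra\1_{\{r\le1\}}\big)r^{-2}dr\,H(d\te_1)H(d\te_2).
\]
Indeed, $\De_n\de_n\log\de_n\to1$ and $\int_1^\de r^{-1}\log(\de/r)dr=(\log\de)^2/2$. So \eqref{Thetast} gives
\[
\tfrac12\De_n\Theta(\de_nu)-\im\lan u,a_n\rtr\to\Phi(u),\qquad a_n:=-\tfrac12\De_n\de_n(\log\de_n)^2\bar\te^{\otimes2}=O(\ell_n).
\]
Moreover $\pso(\de v)=-\im\lan v,\bar\te\ran\de\log\de+O(\de)$, whence $\chi(u,x)=-2\im\lan u\bar\te,x\ran$. Theorem \ref{th1}(iv) applies, and \eqref{Psi} equals $\psi(v-2u\bar\te)+2\im\lan u\bar\te,b\ran+\Phi(u)$, as claimed. The existence of such a second order limit was conjectured, for the Euler scheme, in \cite[Remark 1.4]{J04}. \qed
\end{ex}

\begin{ex}[Different indices]
Let $\psi(v)=-\sum_j|v_j|^{\be_j}$ with $2>\be_1>\dots>\be_d>0$. Then, jointly as processes,
\[
(\De_n\ell_n)^{-1/\be_j}\Er^{n,jj}_t\stab U^j_t,\qquad
\De_n^{-1/\be_j}\Er^{n,jk}_t\stab\sum_{s\le t}\De L^k_s\,Z^j_s\quad(j<k).
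\]
Here $U^j$ is the limit in Theorem \ref{thHP} for $L^j$, the $Z_s$ are copies of $L_1$, and $U^1,\dots,U^d$, the $Z_s$ and $\f$ are independent.

To see this, let $A_n$ be the indicated normalisation of the entries $j\le k$. The support of $\nu$ is the union of the coordinate axes, and self-similarity gives $\chi(z,xe_k)=-\sum_{j<k}|z_{jk}x|^{\be_j}$. The entries $\Lambda^{jk}$, $j\le k$, are independent, and the diagonal ones were treated in the proof of Theorem \ref{th3}. For $j<k$ the exponent of $\De_n^{-1/\be_j}\Lambda^{jk}_{\De_n/2}$ is
\[
\De_n\int\pso_j\big(\De_n^{-1/\be_j}zx\big)\nuo_k(dx)\longrightarrow-\int|zx|^{\be_j}\nuo_k(dx),
\]
where the subscripts refer to the components of $L$. The convergence is dominated because $\be_j>\be_k$. These limits cancel the term $-\int\chi\,d\nuo$ in \eqref{Psi}, and the claim follows. \qed
\end{ex}

\begin{ex}[The variance gamma process]
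Let $d=1$, $R=1$ and $\psi(v)=-\log(1+v^2)$, so that $\nu(dx)=|x|^{-1}e^{-|x|}dx$. Then
\[
\P\big(\De_n^{1/2}\log(1/|\Er^n_1|)>y\big)\to e^{-y^2},\qquad y>0 .
\]
In particular, no linear normalisation has a non-zero limit.

Indeed, $\pso(v)=-2\log(1\vee|v|)+O(1\wedge v^2)$, and hence $\Theta(u)=-2(\log|u|)^2+O(\log|u|)$ as $|u|\to\infty$. Take $\tau=\De_n$ and $u=\la\exp(y\De_n^{-1/2})$ with $\la\ne0$. Then $\tau\Theta(u)/2\to-y^2$, $D\to0$ locally uniformly, and $J_\tau(u)\le\tau|\Theta(u)|\sup_{|x|\le1}|D(x)|\to0$. Theorem \ref{th2}(ii) gives $\E[e^{\im u\Er^n_1}]\to e^{-y^2}$. Integrating in $\la$ against the Cauchy density, we get
\[
\E\big[\exp\big(-\exp(y\De_n^{-1/2})\,|\Er^n_1|\big)\big]\to e^{-y^2},\qquad y>0 .
\]
This implies the claim, since the limit is continuous in $y$. \qed
\end{ex}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec4}

Unless stated otherwise, the constants $C$ and those implied by $O(\cdot)$ in Sections \ref{sec41} and \ref{sec42} are absolute.

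\subsection{Main decomposition}\label{sec41}

If $L$ is a compound Poisson process with jumps $x_1,x_2,\dots$ in $[0,\tau]$, then
\begin{equation}\label{pairs}
L_\tau^{\otimes2}-[L]_\tau=\sum_{j<l}x_j\odot x_l .
\end{equation}
The following lemma treats such sums. Its bound does not involve the total intensity, which will allow us to pass to arbitrary L\'evy processes.

\begin{lem}\label{lemP}
Let $(x_j)$ be the points of a Poisson process on $\R^d$ with finite intensity $\mu$. Let $g(x)$ and $k(x,y)=k(y,x)$ be measurable complex functions with $|1+g|=|1+k|=1$. Put
\begin{gather*}
X:=\prod_j(1+g(x_j))\prod_{j<l}(1+k(x_j,x_l)),\qquad D(x):=\int k(x,y)\mu(dy),\\
\ep:=\Big|\int g\,d\mu\Big|+\Big|\int D\,d\mu\Big|+\int|D|^2d\mu,\qquad
\Xi:=\int\big\{(1+g)e^D-1-D/2\big\}d\mu .
\end{gather*}
Then $|\Xi|\le4\ep$ and $|\E[X]-1-\Xi|\le C\ep^{3/2}$.
\end{lem}

\begin{proof}
In this proof $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the Hermitian product of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$, and $k_x:=k(x,\cdot)$. Since $|1+\zeta|=1$ implies $|\zeta|^2=-2\re\zeta$, we have
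\begin{equation}\label{norms}
\|k_x\|^2=-2\re D(x),\qquad\|g\|^2\le2\ep,\qquad\|k\|^2\le2\ep,\qquad\|D\|^2\le\ep .
\end{equation}
For $t\in[0,1]$ let $\E_t$ refer to a Poisson process $\eta=(x_j)$ with intensity $t\mu$. Adding a point $x$ to $\eta$ multiplies $X$ by
\[
W_x:=(1+g(x))\prod_j(1+k(x,x_j)),\qquad\text{and}\qquad \om(x):=\E_t[W_x]=(1+g(x))e^{tD(x)} .
\]
Put $V:=\int(W_x-1)\mu(dx)$ and $\overline V:=\E_t[V]=\int(\om-1)d\mu$. For $\re\zeta\le0$ we have $|e^\zeta-1|\le|\zeta|$ and $|e^\zeta-1-\zeta|\le|\zeta|^2/2$. The identities
\[
\om-1=g+(1+g)(e^{tD}-1)=g+tD+g(e^{tD}-1)+(e^{tD}-1-tD)
\]
therefore give
\begin{equation}\label{omega}
\|\om-1\|\le(1+\sqrt2)\sqrt\ep,\qquad|\overline V|\le3\ep .
\end{equation}
Taking $t=1$ shows that $|\Xi|\le4\ep$. As $|X|=1$, we may assume from now on that $\ep\le1$.

We use two standard identities. Termwise differentiation of the Poisson series for $F(t):=\E_t[X]$ yields
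\begin{equation}\label{deriv}
F'(t)=\E_t[XV],\qquad F(0)=1 .
\end{equation}
For bounded $h$ let $I(h):=\sum_jh(x_j)-t\int h\,d\mu$, so that $\E_t|I(h)|^2=t\|h\|^2$. By the Mecke formula \cite[Theorem 4.1]{LP18}, every bounded functional $Y$ satisfies
\begin{equation}\label{Mecke}
\E_t[YI(h)]=t\int h(y)\,\E_t[Y(\eta+\de_y)-Y(\eta)]\,\mu(dy).
\end{equation}

\medskip\noindent\textit{Negligible terms.} We claim that
\begin{equation}\label{decomp}
V=\overline V+I(D)+V',\qquad\E_t[V']=0,\qquad(\E_t|V'|^2)^{1/2}\le5\ep .
\end{equation}
Let $f(y):=\int\om(x)k(x,y)\mu(dx)$. By \eqref{Mecke},
\[
\E_t\big[V\,\overline{I(f)}\big]=t\|f\|^2=\iint\om(x)\overline{\om(x')}\,\zeta\,\mu(dx)\mu(dx'),\qquad\zeta:=t(k_x,k_{x'}).
\]
The exponential formula gives $\E_t[W_x\overline{W_{x'}}]=\om(x)\overline{\om(x')}e^\zeta$. Consequently,
\[
\E_t|V-\overline V-I(f)|^2=\iint\om(x)\overline{\om(x')}\,(e^\zeta-1-\zeta)\,\mu(dx)\mu(dx').
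\]
Now $|e^\zeta-1-\zeta|\le|\zeta|^2e^{|\zeta|}/2$, while by \eqref{norms}
\[
|\om(x)\om(x')|=\exp\big(-t(\|k_x\|^2+\|k_{x'}\|^2)/2\big)\le e^{-|\zeta|}.
\]
The double integral is thus at most $\|k\|^4/2\le2\ep^2$. Moreover, $\|f-D\|\le\|\om-1\|\,\|k\|\le(2+\sqrt2)\ep$. This proves \eqref{decomp}.

In particular $(\E_t|V|^2)^{1/2}\le9\sqrt\ep$. Let $a^2:=\sup_t\E_t|X-1|^2=2\sup_t\re(1-F(t))$. By \eqref{deriv},
\[
|F'(t)|\le|\overline V|+|\E_t[(X-1)V]|\le3\ep+9a\sqrt\ep .
\]
Hence $a^2\le6\ep+18a\sqrt\ep$, and so
\begin{equation}\label{boot}
a\le19\sqrt\ep .
\end{equation}
Inserting \eqref{decomp} into \eqref{deriv} and using \eqref{boot}, we obtain
\[
F'(t)=\overline VF(t)+\E_t[XI(D)]+\E_t[(X-1)V']=\overline V+\E_t[XI(D)]+O(\ep^{3/2}).
\]

\medskip\noindent\textit{The dominating term.} A second application of \eqref{Mecke} gives
\[
\E_t[XI(D)]=t\int D(\om-1)d\mu+t\int D(y)\,\E_t[(X-1)(W_y-1)]\,\mu(dy).
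\]
Since $\int\E_t|W_y-1|^2\mu(dy)=-2\re\overline V\le6\ep$, the last term has modulus at most $a\|D\|\sqrt{6\ep}=O(\ep^{3/2})$. Therefore
\[
F'(t)=\int(1+tD)\big((1+g)e^{tD}-1\big)d\mu+O(\ep^{3/2}).
\]
The integrand is the derivative in $t$ of $t(1+g)e^{tD}-t-t^2D/2$. Integration over $[0,1]$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}\label{sec42}

Let $X$ be the exponential in part (i) and $\varphi:=\E[X]$. We write $X^\circ$, $\varphi^\circ$, $\Psi^\circ_\tau$ and $K^\circ$ for the quantities attached to $\Lo$ in place of $L$. Thus $K=K^\circ+\la$ with $\la:=\nu(\|x\|>R)$, and
\begin{equation}\label{big}
\Psi_\tau(v,u)=\Psi^\circ_\tau(v,u)+\int_{\|x\|>R}\big(e^{\im\lan v,x\ran+D(x)}-1\big)\nu(dx).
\end{equation}

\subsubsection{Bounded jumps}

For a $C^2$ function $h$ whose derivatives grow at most polynomially, let
\[
\A h:=\lan b,\nabla h(0)\ran+\tfrac12\tr\big(c\nabla^2h(0)\big)+\int\big(h(x)-h(0)-\lan x,\nabla h(0)\ran\big)\nuo(dx).
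\]
This is the generator of $\Lo$ evaluated at the origin. The function $D$ is smooth with bounded Hessian, and
\[
D(0)=0,\qquad\nabla D(0)=\im w,\qquad\nabla^2D(0)=-4\tau\,u\Big(c+\int y^{\otimes2}\nuo(dy)\Big)u .
\]
Moreover, $e^{\im\lan v,x\ran}(e^{D(x)}-1)-D(x)=-\lan v,x\ran\lan w,x\ran-\frac12\lan w,x\ran^2+o(\|x\|^2)$ near zero. It follows that
\begin{equation}\label{gen}
\A D=\tau\Theta(u),\qquad\A|D|^2=J_\tau(u),\qquad\A\big(e^{\im\lan v,\cdot\ran+D}-D/2\big)=\Psi^\circ_\tau(v,u).
\end{equation}

Let $N^l$ be an independent Poisson process of rate $l$. Then $L^l_t:=\Lo_{N^l_t/l}$ is a compound Poisson process with jump intensity $\nu_l:=l\,\P(\Lo_{1/l}\in\cdot)$ and exponent $\psi_l=l(e^{\pso/l}-1)$. Its quadratic variation at time $\tau$ is the realised quadratic variation of $\Lo$, with mesh $1/l$, at time $N^l_\tau/l$. Hence
\[
(L^l_\tau,[L^l]_\tau)\toop(\Lo_\tau,[\Lo]_\tau)\qquad\text{as }l\to\infty .
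\]
In view of \eqref{pairs}, we apply Lemma \ref{lemP} with $\mu=\tau\nu_l$, $g(x)=e^{\im\lan v,x\ran}-1$ and $k(x,y)=e^{2\im\lan ux,y\ran}-1$. Put $D_l(x):=\tau\psi_l(2ux)$ and $\A_lh:=l\,\E[h(\Lo_{1/l})-h(0)]$. The quantities in the lemma are then
\[
\ep_l=\tau\big(|\psi_l(v)|+|\A_lD_l|+\A_l|D_l|^2\big),\qquad
\Xi_l=\tau\A_l\big(e^{\im\lan v,\cdot\ran+D_l}-D_l/2\big).
\]

We now let $l\to\infty$ with $L,\tau,v,u$ fixed. Since $\Lo$ has all moments, Dynkin's formula gives $\A_lh\to\A h$ for each $h$ as above. Furthermore, $l\,\E[\Lo_{1/l}]=b$ and $\sup_ll\,\E\|\Lo_{1/l}\|^p<\infty$ for every $p\ge2$. By Taylor's formula, for each $p\ge0$ there is thus a constant $C_{L,p}$ such that
\[
\sup_l|\A_lh|\le C_{L,p}\Big(\|\nabla h(0)\|+\sup_x\frac{\|\nabla^2h(x)\|}{1+\|x\|^p}\Big).
\]
The function $\psi_l-\pso=l(e^{\pso/l}-1-\pso/l)$ and its first two derivatives are bounded by $1/l$ times a fixed polynomial in the norm of the argument. As $\re D_l\le0$ and $\re D\le0$, the same is true of $D_l-D$, $|D_l|^2-|D|^2$ and $e^{\im\lan v,\cdot\ran}(e^{D_l}-e^D)$. So \eqref{gen} gives $\ep_l\to\tau K^\circ$ and $\Xi_l\to\tau\Psi^\circ_\tau(v,u)$. The bounds of Lemma \ref{lemP} pass to the limit:
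\begin{equation}\label{bounded}
|\Psi^\circ_\tau(v,u)|\le4K^\circ,\qquad|\varphi^\circ-1-\tau\Psi^\circ_\tau(v,u)|\le C(\tau K^\circ)^{3/2}.
\end{equation}

\subsubsection{Large jumps and iteration}

By \eqref{big} and \eqref{bounded} we have $|\Psi_\tau(v,u)|\le4K$, so (i) is trivial when $\tau K>1$. Let $\tau K\le1$. Then $\varphi^\circ-1=O(\tau K)$, and
\[
\E|X^\circ-1|\le\big(2\re(1-\varphi^\circ)\big)^{1/2}=O\big((\tau K)^{1/2}\big).
\]
The jumps of norm larger than $R$ are independent of $\Lo$. If exactly one of them, of size $x$, occurs in $[0,\tau]$, then $X=X^\circ\exp(\im\lan v,x\ran+2\im\lan ux,\Lo_\tau\ran)$. Uniformly in $x$, this variable has expectation $e^{\im\lan v,x\ran+D(x)}+O((\tau K)^{1/2})$. Two or more such jumps occur with probability at most $(\tau\la)^2$. Therefore
\[
\varphi=e^{-\tau\la}\Big(\varphi^\circ+\tau\int_{\|x\|>R}e^{\im\lan v,x\ran+D(x)}\nu(dx)\Big)+O\big((\tau K)^{3/2}\big).
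\]
Expanding $e^{-\tau\la}$ and using \eqref{big} and \eqref{bounded}, we obtain (i).

For (ii) let $\tau=\De_n$ and $N:=\lf t/\De_n\rf$. We may assume $N\ge1$, and then the hypothesis implies $\tau K\le1$. The expectation in (ii) equals $\varphi^N$. Both $\varphi$ and $e^{\varphi-1}$ lie in the unit disc, so
\[
|\varphi^N-e^{N(\varphi-1)}|\le N|\varphi-1|^2/2\le CN(\tau K)^{3/2}.
\]
By (i), the numbers $N(\varphi-1)$ and $t_n\Psi_\tau(v,u)$ differ by at most $CN(\tau K)^{3/2}$. Since $N(\tau K)^{3/2}\le t\De_n^{1/2}K^{3/2}\le1$, part (ii) follows. \qed

\subsection{Preliminary results}

We need some properties of $D=D_{\tau,u}$. Put $p:=-\re D\ge0$ and
\[
s_\tau(u,r):=\sup\{|D(x)|:x\in\V,\ \|x\|\le r\},\qquad P_\tau(u):=-\tau\re\Theta(u).
\]
Formula \eqref{Theta} shows that $\int p\,d\nuo\le P_\tau(u)$.

The function $D$ is the exponent of $2u\Lo_\tau$. If $c'$ and $\nu'$ are the Gaussian covariance and the L\'evy measure of this vector, then
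\[
D(x+y)-D(x)-D(y)=-\lan x,c'y\ran+\int\big(e^{\im\lan x,\xi\ran}-1\big)\big(e^{\im\lan y,\xi\ran}-1\big)\nu'(d\xi).
\]
The Cauchy--Schwarz inequality gives the classical bound
\begin{equation}\label{negdef}
|D(x+y)-D(x)-D(y)|\le2\sqrt{p(x)p(y)}.
\end{equation}
In particular, the even functions $|D|^{1/2}$ and $p^{1/2}$ are subadditive. The next two lemmas compare suprema and integrals of $D$.

\begin{lem}\label{lemUI}
For $0<r'\le r$,
\[
\int_{\|x\|\le r'}|D|^2d\nuo\le\frac{8s_\tau(u,r)^2}{r^2}\int_{\|x\|\le r'}\|x\|^2\nuo(dx)+18\,s_\tau(u,r)P_\tau(u).
\]
\end{lem}

\begin{proof}
We may assume that $s:=s_\tau(u,r)>0$. Since $p(jx)\le j^2p(x)$, summing \eqref{negdef} over $y=x,2x,\dots,(N-1)x$ gives
\[
|D(Nx)-ND(x)|\le N(N-1)p(x).
\]
For $x\in\V$ with $0<\|x\|\le r$, take $N:=\lf\min\{r/\|x\|,\sqrt{s/p(x)}\}\rf\ge1$. Then
\[
|D(x)|\le s/N+Np(x)\le2s\|x\|/r+3\sqrt{sp(x)} .
\]
It remains to square and integrate.
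\end{proof}

\begin{lem}\label{lemsup}
For every $r>0$ there is a constant $C_r$, depending only on $r$ and $\nuo$, such that for $\alpha\in\{1,2\}$ and all $\tau,u$,
\[
s_\tau(u,r)^\alpha\le C_r\int_0^1\int|D_{\tau,\la u}(x)|^\alpha\,\nuo(dx)\,d\la .
\]
\end{lem}

\begin{proof}
Let $q:=|D|^{1/2}$ and $\bar q(y):=\int_0^1q(\la y)d\la$. For $a\in[0,1]$, averaging the inequality $q(ay)\le q(\la y)+q((a-\la)y)$ over $\la\in[0,1]$ gives $q(ay)\le3\bar q(y)$. By subadditivity,
\begin{equation}\label{ray}
q(ay)\le3(1+|a|)\bar q(y),\qquad a\in\R .
\end{equation}
Choose a basis $(x_j)$ of $\V$ in $\supp\nuo$. Take balls $O_j\subset\V$ around the $x_j$, bounded away from zero and so small that every choice of points $y_j\in O_j$ is again a basis, with uniformly bounded coordinate functionals. Then $0<\nuo(O_j)<\infty$, and we can pick $y_j\in O_j$ with
\[
\bar q(y_j)^{2\alpha}\le\frac1{\nuo(O_j)}\int\bar q^{\,2\alpha}d\nuo\le\frac1{\nuo(O_j)}\int_0^1\int|D(\la x)|^\alpha\nuo(dx)\,d\la .
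\]
The second step is Jensen's inequality. Expanding $x\in\V$ with $\|x\|\le r$ in the basis $(y_j)$ and using \eqref{ray}, we bound $q(x)$ by a constant multiple of $\max_j\bar q(y_j)$. Since $D_{\tau,u}(\la x)=D_{\tau,\la u}(x)$, the lemma follows.
\end{proof}

\noindent
The last lemma shows that the terms of \eqref{Psitau} cannot cancel when $D$ is small. The necessity statements rest on it.

\begin{lem}\label{lemlow}
If $s_\tau(u,R)\le1/4$, then $\rho_\tau(u)/8\le|\Psi^\circ_\tau(0,u)|\le\rho_\tau(u)/2$.
\end{lem}

\begin{proof}
We drop the arguments. By definition,
\[
\Psi^\circ=\tfrac12\tau\Theta-\tfrac12\lan w,cw\ran+\int(e^D-1-D)d\nuo .
\]
Hence $|\Psi^\circ-\tau\Theta/2|\le J/2$, which gives the upper bound. On $\supp\nuo$ we have
\[
\re(e^D-1-D)\le p^2-|D|^2/2+|D|^3/6\le p/4-|D|^2/3 .
\]
Thus $\re\Psi^\circ\le-P/2+P/4-J/3\le-J/3$. It follows that $\rho=\tau|\Theta|+J\le2|\Psi^\circ|+2J\le8|\Psi^\circ|$.
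\end{proof}

\subsection{Proof of Theorem \ref{th1}}

For $z\in\R^m$ we write $D_n(z,x)$, $w_n(z)$, $s_n(z,r)$, $P_n(z)$, $J_n(z)$, $\rho_n(z)$ and $\Psi_n(v,z)$ for the quantities introduced above, taken at $\tau=\De_n$ and $u=A_n^*z$. They are related to \eqref{seqA}--\eqref{seqC} as follows.
\begin{itemize}
\item The exponent of \eqref{seqA} is $z\mapsto\De_n\Theta(A_n^*z)/2$.
\item The function $D_n(\cdot,x)$ is the exponent of $A_n(x\odot\Lo_{\De_n})$. This vector coincides with \eqref{seqB} outside an event of probability $O(\De_n)$.
\item We have $\lan x,w_n(z)\ran=\lan z,\De_nA_n(x\odot b)\ran$.
\end{itemize}

\subsubsection{Sufficiency}\label{secsuff}

We prove (iv). For $a_n=0$ this is the sufficiency in (ii), together with the form of the limit.

By assumption, $D_n(z,x)\to\chi(z,x)$ locally uniformly in $z$ for each $x\in\supp\nu$. Also $P_n(z)\to-2\re\Phi(z)$, and the orthogonal projection of $w_n(z)$ on the range of $c$ tends to $B^\top z$. Fix a basis $(x_j)$ of $\V$ in $\supp\nu$. Subadditivity and the identity $D_n(z,\la x)=D_n(\la z,x)$ give
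\[
s_n(z,r)\le C\max_j\sup_{|\la|\le Cr}|D_n(\la z,x_j)|,
\]
with $C$ depending on the basis. So $\limsup_ns_n(z,r)$ is finite, and it tends to zero as $r\|z\|\to0$.

We apply Lemma \ref{lemUI} twice. With $r=r'=R$ it shows that $J_n(z)$ is bounded in $n$ and that
\begin{equation}\label{Jsmall}
\lim_{z\to0}\limsup_nJ_n(z)=0 .
\end{equation}
Letting first $r'\to0$ and then $r\to0$, it shows that
\begin{equation}\label{UI}
\lim_{r'\to0}\limsup_n\int_{\|x\|\le r'}|D_n(z,x)|^2\nuo(dx)=0 .
\end{equation}
The integrand in \eqref{Psitau} is bounded by $2$ for $\|x\|>R$, and for $\|x\|\le R$ by
\begin{equation}\label{dom}
\|v\|\|x\||D|+|D|^2/2\le\|v\|^2\|x\|^2/2+|D|^2 .
\end{equation}
On $\{\|x\|>r'\}$ we can use bounded convergence. The integral over $\{\|x\|\le r'\}$ is controlled by \eqref{UI} and \eqref{dom}, and by Fatou's lemma the same is true of the limiting integrand. Hence the integral in \eqref{Psi} converges absolutely and
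\[
\Psi_n(v,z)-\im\lan z,a_n\ran\to\Psi(v,z).
\]
The function $\Psi$ is continuous at the origin. This follows from \eqref{Jsmall} and \eqref{dom} on $\{\|x\|\le R\}$, and from bounded convergence on the complement.

We have $K_{\De_n}(v,A_n^*z)=O(1+\|a_n\|)=o(\De_n^{-1/3})$. Theorem \ref{th2}(ii) and L\'evy's continuity theorem now show that, for $t=1$, the vector $(L_{t_n},U^n_t-t_na_n)$ converges to the law with characteristic function $e^\Psi$.

This vector is the sum of a row of an array with i.i.d.\ entries in each row. For such arrays, convergence of the row sums implies $J_1$-convergence of the partial sum processes to the corresponding L\'evy process (Skorokhod's theorem; see \cite[Theorem 16.14]{K02} or \cite[Lemma 2.1]{J04}). Moreover $(L_{t_n})_{t\ge0}\to L$ pathwise in the $J_1$-topology, and $\De_na_n\to0$. So $(L,(U^n_t-ta_n)_{t\ge0})$ converges in law to $(L,U)$ in the product topology, which is stable convergence with respect to $\sigma(L)$. As $U^n$ is $\sigma(L)$-measurable, a bounded $\f$-measurable test variable can be replaced by its conditional expectation given $L$. This gives stable convergence with respect to $\f$, with $U$ conditionally independent of $\f$ given $L$.

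\subsubsection{Negligibility and tightness}

If all sequences \eqref{seqA}--\eqref{seqC} tend to zero, then $\Psi(0,\cdot)=0$, and $U^n_1\toop0$ by Section \ref{secsuff}.

Conversely, let $U^n_1\toop0$. The event that $L$ has no jump of norm larger than $R$ in $[0,1]$ has positive probability and is independent of $\Lo$. On this event $U^n_1$ equals the normalised error $U^{n\circ}_1$ of $\Lo$. Hence $U^{n\circ}_1\toop0$. We claim that, for every $z$,
\begin{equation}\label{rhozero}
\sup_{0\le\la\le1}\rho_n(\la z)\to0 .
\end{equation}
Otherwise the supremum exceeds some $\gamma>0$ along a subsequence. We may take $\gamma\le1$ and $C_R\gamma\le1/16$, with $C_R$ from Lemma \ref{lemsup}. The function $\la\mapsto\rho_n(\la z)$ is continuous and vanishes at zero. So there is a smallest $\la_n\in(0,1]$ with $\rho_n(\la_nz)=\gamma$. Lemma \ref{lemsup} with $\alpha=2$ gives $s_n(\la_nz,R)\le1/4$, and Lemma \ref{lemlow} then gives
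\[
\gamma/8\le\big|\Psi^\circ_{\De_n}(0,\la_nA_n^*z)\big|\le1/2 .
\]
By Theorem \ref{th2}(ii), applied to $\Lo$ with $K^\circ=\gamma$, the expectation $\E[\exp(\im\la_n\lan z,U^{n\circ}_1\ran)]$ stays away from $1$ along the subsequence. This contradicts $U^{n\circ}_1\toop0$ and proves \eqref{rhozero}.

From \eqref{rhozero} we get $\De_n\Theta(A_n^*z)\to0$ and $\lan w_n(z),cw_n(z)\ran\to0$. By Lemma \ref{lemsup} we also get $D_n(z,x)\to0$ for every $x\in\V$. Thus all sequences \eqref{seqA}--\eqref{seqC} tend to zero.

Applying the equivalence just proved to the maps $\la_nA_n$, for an arbitrary sequence $\la_n\to0$, and using \eqref{tight}, we obtain the statement on tightness. This completes the proof of (i).

\subsubsection{Necessity and independence}

Suppose that $U^n_1$ converges stably. By (i), all sequences \eqref{seqA}--\eqref{seqC} are tight. Since $\supp\nu$ contains a basis of $\V$, the random linear maps $\V\ni x\mapsto A_n(x\odot L_{\De_n})$ are tight as well. Every subsequence therefore has a further subsequence along which these maps, \eqref{seqA} and \eqref{seqC} converge in law. For the resulting triple $(\Phi,\chi,B)$, the function $x\mapsto e^{\chi(z,x)}$ is continuous.

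By Section \ref{secsuff}, the associated function $\Psi$ is the exponent of the limit in law of $(L_1,U^n_1)$. It therefore does not depend on the subsequence, and it remains to show that $\Psi$ determines $(\Phi,\chi,B)$. Fix $z$ and consider
\begin{align*}
\Gamma_z(v)&:=\Psi(v,z)-\psi(v)-\Psi(0,z)\\
&\phantom{:}=-\lan v,cB^\top z\ran+\int\big(e^{\im\lan v,x\ran}-1\big)\big(e^{\chi(z,x)}-1\big)\nu(dx).
\end{align*}
For $h\in\R^d$, the function $v\mapsto\Gamma_z(v+h)+\Gamma_z(v-h)-2\Gamma_z(v)$ is the Fourier transform of the finite complex measure
\[
2\big(\cos\lan h,x\ran-1\big)\big(e^{\chi(z,x)}-1\big)\nu(dx).
\]
As $h$ runs through a countable dense set, these measures determine $e^{\chi(z,x)}$ for $\nu$-almost all $x$, and by continuity for all $x\in\supp\nu$. Since $z$ is arbitrary, $\chi$ is determined. Then $\Gamma_z$ determines $cB^\top z$, hence $B$, and finally $\Psi(0,\cdot)$ determines $\Phi$. All sequences \eqref{seqA}--\eqref{seqC} thus converge in law, which proves (ii).

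Finally, $U$ is independent of $\f$ if and only if it is independent of $L$, that is, if and only if $\Gamma_z=0$ for all $z$. By the preceding argument this is equivalent to $\chi=0$ and $B=0$, and then $\Psi(0,\cdot)=\Phi$. This proves (iii). \qed

\end{document}
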